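# A Short Proof That Replacing Convex Terms by Two Tangents Preserves Boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that finitely many inequalities in real-valued convex functions define a nonempty bounded set $S\subset\mathbb R^n$. Suppose also that one constraint function is a convex function plus a term $U(a^Tx)$, with $U$ convex and $C^1$. Hamed and McCormick showed that the feasible region stays bounded when $U$ is replaced by its tangents at $M$ and $-M$, provided $M$ is large. This paper gives a short direct proof, based on comparing increments of the constraint functions. One argument covers both a single replacement and any finite sequence of them. It suffices that $M>\max_{x\in S}|a^Tx|$ at each replacement, and this inequality cannot in general be made weak.

**Key words.** Convex inequalities, bounds on variables, outer approximation, Fourier elimination.

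## 1. Introduction

The branch and bound methods of Falk and Soland [1] and McCormick [7] start from bounds on the variables. Hamed and McCormick [3] studied how to obtain such bounds from the constraints. For convex constraints built from functions of one argument, they proposed replacing each nonlinear term by two tangents and then applying Fourier elimination [10]. Their main result is that distant tangents keep a nonempty bounded region bounded. It is stated for one replacement in [3, Theorem 4.1] and for complete linearization in [3, Theorem 4.2].

The work closest to the present paper falls into four groups.

1. *The original proof.* The argument in [3] takes an unbounded direction for each $M$ and passes to an accumulation point as $M\to\infty$. It separates four cases according to the limits of $U'(\pm M)$, two of which are not written out, and finishes with a perturbation theorem of Fiacco and McCormick [2]. For repeated replacements it imposes growth conditions on the successive values of $M$. We know of no other published proof.
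2. *Recession analysis.* The standard tools for such questions are in Rockafellar [9, Section 8]; see also Obuchowska and Murty [8]. They suggest a second route: compute the recession cones of the relaxed regions, identify their intersection over $M$, and extract a finite $M$ by compactness. That route needs the calculus of recession functions and a limit in $M$.
3. *Growth outside a ball.* A convex function that rises by $\delta>0$ from the center of a ball to a boundary point continues to rise at least linearly along that ray. This device is classical, and the last step of our proof uses it. A clear instance is the proof of Lemma 2 in Hjort and Pollard [5].
4. *Tangent relaxations.* Outer approximation by tangents goes back at least to Kelley [6]. Hijazi, Bonami and Ouorou [4] linearize separable constraints term by term.

Hjort and Pollard compare functions whose values are close on a ball. Here the values can be far apart: both tangents to $u^2$ at $\pm M$ equal $-M^2$ at the origin. Our observation is that the *increments* can still be compared. Between any two points of $[-M,M]$, one of the two tangents rises at least as much as $U$ does. This removes the limit in $M$, the four cases, the perturbation theorem and the growth conditions. What remains uses only elementary calculus and the basic properties of convex functions.

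Section 2 gives the proof and derives both theorems of [3]. Section 3 shows how large $M$ needs to be, and Section 4 is a summary.

## 2. Replacing Convex Terms by Pairs of Tangents

Throughout, $f_1,\dots,f_m$ are real-valued convex functions on $\mathbb R^n$, and hence continuous. Their feasible region is

$$S=\{x\in\mathbb R^n: f_i(x)\le b_i,\ i=1,\dots,m\}.$$

### 2.1. THE REPLACEMENT STEP

Suppose that a system of convex inequalities contains a constraint

$$g(x)=h(x)+U(a^Tx)\le\beta, \tag{2.1.1}$$

where $h:\mathbb R^n\to\mathbb R$ is convex and $U:\mathbb R\to\mathbb R$ is convex and $C^1$. A *replacement* with parameter $M>0$ removes this constraint and inserts the two constraints

$$g_\pm(x)=h(x)+U(\pm M)+U'(\pm M)(a^Tx\mp M)\le\beta. \tag{2.1.2}$$

The functions $g_+$ and $g_-$ are convex, so further replacements can be made in the new system. Since a convex function lies above its tangents, $g_\pm\le g$, and no feasible point is lost.

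### 2.2. PRESERVING BOUNDEDNESS

In the following theorem the reader may take $B$ to be a large closed ball.

THEOREM 2.1. *Let $S$ be nonempty and bounded, and let $B$ be a compact set whose interior contains $S$. Make finitely many replacements in succession, each with its own term $U(a^Tx)$ and its own parameter $M$, where*

$$|a^Tx|\le M\quad\text{for all }x\in B. \tag{2.2.1}$$

*Then the feasible region of the final system contains $S$ and is bounded.*

*Proof.* Containment was noted above. Fix $x_0\in S$. The boundary $\partial B$ is compact and misses $S$, so $\max_i(f_i-b_i)$ has a minimum $\delta>0$ on it. Since $f_i(x_0)\le b_i$ for all $i$, the original system has the following property.

> (P) For each $y\in\partial B$, some constraint function $g$ satisfies $g(y)-g(x_0)\ge\delta$.

A replacement preserves (P). Indeed, let $g$ be the function replaced and let $y\in\partial B$. By (2.2.1) and the mean value theorem, there is a $\xi\in[-M,M]$ with

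$$g(y)-g(x_0)=h(y)-h(x_0)+U'(\xi)\,a^T(y-x_0).$$

The increments of $g_\pm$ are given by the same formula with $U'(\pm M)$ in place of $U'(\xi)$. As $U'(-M)\le U'(\xi)\le U'(M)$, one of these two increments is at least that of $g$. Hence the final system has property (P).

Now let $x\notin B$ satisfy the final system. The segment from $x_0$ to $x$ meets $\partial B$, so $x=x_0+t(y-x_0)$ with $y\in\partial B$ and $t>1$. For the final constraint $g\le\beta$ that (P) assigns to $y$, convexity gives

$$t\delta\le t\,[g(y)-g(x_0)]\le g(x)-g(x_0)\le\beta-g(x_0).$$

Thus $t\le c/\delta$, where $c$ is the largest of the finitely many numbers $\beta-g(x_0)$ in the final system. It follows that $\|x-x_0\|\le(c/\delta)\operatorname{diam}B$. QED.

Hamed and McCormick remark that subgradients can be used in place of derivatives. The same holds here. The slope of any chord of $U$ over a subinterval of $[-M,M]$ lies between any subgradient at $-M$ and any subgradient at $M$, and that slope can serve in place of $U'(\xi)$.

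### 2.3. RECOVERING THE THEOREMS OF HAMED AND McCORMICK

Assume that $S$ is nonempty and bounded, and choose $r$ with $\|x\|<r$ on $S$. For $B=\{x:\|x\|\le r\}$, condition (2.2.1) reads $M\ge r\|a\|$.

COROLLARY 2.2 ([3, Theorem 4.1]). *Let $S$ be nonempty and bounded, and let*

$$f_m(x)=a_0^Tx+\sum_{k=1}^pU_k(a_k^Tx),$$

*with each $U_k$ convex and $C^1$. For every positive $M\ge r\|a_1\|$, replacing $U_1$ by its tangents at $\pm M$ gives a nonempty bounded feasible region.*

*Proof.* Apply Theorem 2.1 to one replacement, with $h(x)=a_0^Tx+\sum_{k=2}^pU_k(a_k^Tx)$. QED.

Next suppose that all the constraints have the form

$$a_{i0}^Tx+\sum_{k=1}^{p_i}U_{ik}(a_{ik}^Tx)\le b_i,\qquad i=1,\dots,m, \tag{2.3.1}$$

with each $U_{ik}$ convex and $C^1$. At iteration $l$, the Convex Linear Replacement Algorithm of [3] picks a nonlinear term in a current constraint and replaces it, using a parameter $M_l$. A constraint with $p$ nonlinear terms gives rise to two with $p-1$. The system is therefore linear after at most $\sum_i(2^{p_i}-1)$ iterations.

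COROLLARY 2.3 ([3, Theorem 4.2], without growth conditions). *Let (2.3.1) define a nonempty bounded set $S$, and put $M_*=r\max_{i,\,k\ge1}\|a_{ik}\|$. If $M_l\ge M_*$ for every $l$, the algorithm ends with a nonempty bounded polyhedron, whatever the order of the replacements.*

*Proof.* Every constraint function that arises is an affine function plus some of the original terms $U_{ik}(a_{ik}^Tx)$. Each iteration is therefore a replacement with $h$ convex and with $a$ equal to one of the $a_{ik}$, $k\ge1$. So (2.2.1) holds at every iteration, and Theorem 2.1 applies. QED.

In [3], the parameters $M_l=M_l(M)$ are sent to infinity with a single parameter $M$. All of them then exceed $M_*$ once $M$ is large, which gives the theorem as stated there. The further conditions (4.2.19) and (4.2.20) of [3], on how fast they grow, are not needed. In particular, one may take $M_l=M$ throughout.

## 3. Choosing the Points of Tangency

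Taking $B$ close to $S$ gives a threshold that depends only on the range of $a^Tx$ over $S$.

COROLLARY 3.1. *Let $S$ be nonempty and bounded. Make finitely many replacements, each satisfying*

$$M>\max_{x\in S}|a^Tx|. \tag{3.1}$$

*Then the final feasible region is nonempty and bounded.*

*Proof.* Choose $\varepsilon>0$ so that $\max_{x\in S}|a^Tx|+\varepsilon\|a\|\le M$ for each of the replacements. Apply Theorem 2.1 with $B=\{x:\operatorname{dist}(x,S)\le\varepsilon\}$. QED.

EXAMPLE 3.2. Equality cannot be allowed in (3.1). Take the single constraint $(x-1)^2\le0$ on $\mathbb R$, so that $S=\{1\}$ and (3.1) reads $M>1$. If $0<M\le1$, both tangents have nonpositive slope, and every $x\ge1$ satisfies the new constraints. If $M>1$, the new region is the interval $[(1-M)/2,\,(1+M)/2]$.

EXAMPLE 3.3. Dropping the growth conditions can improve the bounds obtained. For $x_1^2+x_2^2\le1$, use the parameter $M$ for the first term and $N$ for both copies of the second. The four resulting linear constraints amount to

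$$2M|x_1|+2N|x_2|\le1+M^2+N^2.$$

The growth conditions of [3] require $M/N\to0$. With $N=M^2$, for instance, the resulting bound on $|x_1|$ is $(1+M^2+M^4)/(2M)$. The choice $N=M$, which Corollary 2.3 permits, gives $M+1/(2M)$. The example also shows that (3.1) is not necessary for every system, since this polyhedron is bounded for all $M,N>0$.

The threshold (3.1) depends on $S$, whose size is unknown in the intended application. One must therefore still increase $M$ until Fourier elimination reports finite bounds, as proposed in [3]. For a system (2.3.1) with a nonempty bounded region, doubling a common parameter $M$ succeeds no later than the first trial at which $M>\max_{i,\,k\ge1}\max_{x\in S}|a_{ik}^Tx|$.

## 4. Summary and Conclusions

A nonempty bounded region defined by finitely many real-valued convex constraints can be enclosed in a ball. On the way from a fixed feasible point to any boundary point of that ball, some constraint function rises by at least a fixed positive amount. Replacing a convex term by two sufficiently distant tangents preserves this property, and the property implies boundedness.

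This proves Theorems 4.1 and 4.2 of [3] together. It also gives the sufficient condition (3.1) and shows that one value of $M$ can be used for every term.
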